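# Local Curvature Descent in a Variable Metric: A Golden-Ratio Threshold and Attracting Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Richtárik, Giancola, Lubczyk and Yadav proposed three methods for convex functions that come with a quadratic lower bound at every point. The Hessian of this bound is called the *local curvature*. They proved rates for two of the methods and left the third, the variable-metric Polyak method LCD3, without a general guarantee. We show how far their theory can be extended to it.

Suppose that the objective is $L$-smooth, the local curvature is at least $\mu\mathbf I$, and the dimension is at least two. Then LCD3 converges on all such problems **if and only if** $L/\mu<\varphi^5\approx 11.09$, where $\varphi$ is the golden ratio. For $L/\mu\ge 10$, its worst-case error after $k$ steps is exactly $\big(L/(\varphi^5\mu)\big)^k\cdot\frac L2\|x_0-x_\star\|^2$. Above the threshold, it can diverge even when the curvature matrix equals the Hessian at every iterate.

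We also treat curvature supplied by a fixed $C^2$ regularizer, through a mapping that is $C^1$ and positive definite. LCD3 then converges for all differentiable convex losses and all regularization weights if and only if the mapping is a scalar function times a constant matrix. Otherwise some loss produces an attracting 2-cycle. Finally, we construct a dataset on which $L_3$-regularized logistic regression, with a small regularization weight, has such a cycle.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d} f(x),$$

where $f$ is convex and differentiable, has a minimizer $x_\star$, and the value $f_\star=f(x_\star)$ is known.

### 1.1 Methods in a fixed metric

**Polyak stepsize.** Gradient descent with the stepsize of Polyak (1987) projects the iterate onto a halfspace containing $x_\star$. The distance to $x_\star$ therefore never increases, however badly the problem is conditioned. Rates on smooth problems were given by Hazan and Kakade (2019), and variants were analyzed by Barré et al. (2020). He et al. (2025) proved tightness using planar quadratics on which the stepsize stays constant along the trajectory.

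**Local curvature descent.** Richtárik et al. (2024) replace the halfspace by a sublevel set of a quadratic minorant of $f$. Euclidean projection onto this set is their method LCD2, for which they prove an $\mathcal O(1/k)$ rate. In general, computing the projection requires a root-finding subroutine.

### 1.2 Methods in a variable metric

**LCD3.** Projecting in the norm defined by the minorant gives a closed-form step instead. This is LCD3. Its authors show that it solves least-squares problems in one step, and they observe both good and unstable behavior in experiments. They name the changing metric as the obstacle to a general analysis. The same update, for an arbitrary positive definite matrix, appeared earlier in the SANIA framework of Abdukhakimov et al. (2023). We know of no earlier general convergence theorem for LCD3, and of no proven counterexample.

**General theory.** Variable-metric Fejér arguments need a summable bound on the growth of the metric (Combettes and Vũ, 2013), which a curvature mapping does not provide. Uschmajew and Vandereycken (2021) allow arbitrary metrics with bounded spectrum, but use fixed stepsizes or exact line search. Their worst case is $\frac12\|x\|^2$ with a badly oriented preconditioner. Our first example combines that idea with the constant-stepsize device of He et al.

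**Thresholds and cycles.** The closest results of the kind we prove concern the heavy-ball method. Under Polyak's tuning it can have an attracting cycle (Lessard et al., 2016), and it has a critical condition number (Badithela and Seiler, 2019; Pasechnyuk-Vilensky and Takáč, 2026). Goujaud et al. (2023) built rotating planar counterexamples for it. Those failures come from momentum, whereas LCD3 has no memory.

### 1.3 Notation

The norm $\|\cdot\|$ is Euclidean. We write $\mathbb S^d_+$ for the symmetric positive semidefinite matrices, $\preceq$ for their order, and $\|x\|_{\mathbf A}^2=\langle\mathbf Ax,x\rangle$. A convex function $f$ is $L$-smooth if $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$. Throughout,

$$\varphi=\frac{1+\sqrt5}{2},\qquad \varphi^5=\frac{11+5\sqrt5}{2}=11.090\ldots,\qquad \varphi^{-5}=0.09016\ldots$$

## 2 Summary of Contributions

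Given a curvature mapping $\mathbf C:\mathbb R^d\to\mathbb S^d_+$, define the model at $x$ by

$$m_x(y)=f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|^2_{\mathbf C(x)}.$$

**Assumption 2.1** (Richtárik et al., 2024). There is $L_{\mathbf C}\ge0$ such that, for all $x,y\in\mathbb R^d$,

$$m_x(y)\le f(y),\tag{1}$$

$$f(y)\le m_x(y)+\tfrac{L_{\mathbf C}}2\|y-x\|^2.\tag{2}$$

LCD3 inverts $\mathbf C$, and (2) is usually verified through ordinary smoothness. This leads to the following class.

**Definition 2.1.** For $0<\mu\le L$, the class $\mathcal F_{\mu,L}$ consists of the pairs $(f,\mathbf C)$ such that (1) holds, $f$ is $L$-smooth, and $\mathbf C(x)\succeq\mu\mathbf I$ for all $x$. We put $\kappa=L/\mu$.

Every such pair satisfies Assumption 2.1 with $L_{\mathbf C}=L-\mu$. Note that $\mu$ bounds the curvature given to the method. The function itself may be more strongly convex.

### 2.1 A sharp threshold

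For $d\ge2$, LCD3 converges throughout $\mathcal F_{\mu,L}$ exactly when $\kappa<\varphi^5$. For $\kappa\ge10$ we find its exact worst-case error at every iteration (Theorem 4.1). In particular, no convergence theorem for LCD3 holds under Assumption 2.1 alone. The threshold stays the same if $\mathbf C$ is required to equal the Hessian at every iterate (Theorem 5.1).

### 2.2 Which curvature mappings are safe

In applications, $\mathbf C$ often comes from a regularizer and is used with many different losses. Consider $C^2$ regularizers with $C^1$ positive definite mappings. We prove that LCD3 converges for every differentiable convex loss and every weight only when it coincides with LCD2 after a fixed linear change of variables (Theorem 6.1).

### 2.3 Failure on logistic regression

Richtárik et al. test LCD3 on logistic regression with $L_3$ regularization. For the same objective and curvature mapping, we construct a two-dimensional dataset on which LCD3 fails from an open set of starting points, for all small regularization weights (Theorem 6.2).

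## 3 The Method

Let (1) hold, let $x$ be nonoptimal, and suppose $\mathbf C(x)\succ0$. Put

$$g=\nabla f(x),\qquad \Delta=f(x)-f_\star,\qquad G=\|g\|^2_{\mathbf C(x)^{-1}}.$$

The minimum of $m_x$ is $f(x)-G/2$. It is at most $f_\star$, so $0<2\Delta\le G$. LCD3 projects $x$ onto $\{y:m_x(y)\le f_\star\}$ in the norm $\|\cdot\|_{\mathbf C(x)}$, which gives

$$\boxed{\;x_+=x-t\,\mathbf C(x)^{-1}g,\qquad t=1-s,\qquad s=\sqrt{1-2\Delta/G}.\;}\tag{3}$$

Thus $0<t\le1$ and

$$2\Delta=t(1+s)G.\tag{4}$$

An optimal point is left unchanged.

We use two invariances, both immediate from (3). First, the iterates do not change when $(f,\mathbf C)$ is replaced by $(\alpha f+\beta,\alpha\mathbf C)$ with $\alpha>0$. Second, the method commutes with invertible affine substitutions $x=\mathbf Ay+b$, under which the curvature becomes $\mathbf A^\top\mathbf C\mathbf A$.

## 4 Convergence Rates

**Theorem 4.1** (Exact worst case of LCD3). *Let $\kappa=L/\mu\ge10$. For every $(f,\mathbf C)\in\mathcal F_{\mu,L}$, every $x_0$ and every $k\ge0$, the iterates of LCD3 satisfy*

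$$f(x_k)-f_\star\le\Big(\frac{\kappa}{\varphi^5}\Big)^{k}\,\frac L2\|x_0-x_\star\|^2.\tag{5}$$

*If $d\ge2$, there are a pair in $\mathcal F_{\mu,L}$ and a point $x_0\ne x_\star$ that give equality for all $k$.*

*Consequently, for $d\ge2$ and arbitrary $0<\mu\le L$, LCD3 converges to $x_\star$ on every pair in $\mathcal F_{\mu,L}$, from every starting point, if and only if $L/\mu<\varphi^5$.*

The proof is in Appendix A.2. It avoids comparing successive metrics. Instead, it shows that a fixed convex combination of $f-f_\star$ and $\frac L2\|x-x_\star\|^2$ is multiplied by at most $\kappa/\varphi^5$ in each step.

The next statement uses the parameters of Assumption 2.1. It is proved in Appendix A.3.

**Corollary 4.1.** *Let $\mu,L_{\mathbf C}>0$, and consider pairs satisfying Assumption 2.1 with $\mathbf C(x)\succeq\mu\mathbf I$ for all $x$.*

1. *If $L_{\mathbf C}/\mu<(\varphi^5-1)/3\approx3.36$, then LCD3 converges linearly from every starting point.*
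2. *If $f$ is quadratic, then*
$$f(x_{k+1})-f_\star\le\frac{1+L_{\mathbf C}/\mu}{\varphi^5}\,\big(f(x_k)-f_\star\big).$$
3. *If $L_{\mathbf C}/\mu\ge\varphi-1$, some quadratic instance on $\mathbb R^2$ gives equality in part 2 from every starting point. When $L_{\mathbf C}/\mu>\varphi^5-1\approx10.09$, LCD3 diverges on this instance from every $x_0\ne x_\star$.*

For comparison, LCD2 satisfies $\min_{1\le j\le k}f(x_j)-f_\star\le L_{\mathbf C}\|x_0-x_\star\|^2/(2k)$ on all of these problems (Richtárik et al., 2024, Theorem 4.2).

## 5 Examples of Divergence

**Example 5.1** (A spiral). Let $\kappa\ge\varphi$ and let $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$. Fix an angle $\theta$ with

$$\sin^2\theta=\frac{\varphi-1}{\kappa-1}.$$

For $x\ne0$, let $(u,w)$ be the positively oriented orthonormal basis in which $x=\|x\|(u\cos\theta+w\sin\theta)$. Set

$$\mathbf C(x)=uu^\top+\kappa^{-1}ww^\top,\qquad \mathbf C(0)=\mathbf I.$$

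Then $(f,\mathbf C)\in\mathcal F_{1/\kappa,1}$, and every step of LCD3 satisfies

$$\|x_+\|^2=\frac{\kappa}{\varphi^5}\|x\|^2.\tag{6}$$

We verify this in Appendix B.1. The same computation shows that no universal damping factor repairs the method. If every step is multiplied by a fixed $\gamma\in(0,1]$, the iterates still diverge once $\kappa\ge2\varphi^4/\gamma$.

The mapping in Example 5.1 discards curvature, since $\mathbf C\equiv\mathbf I$ would also be valid. However, divergence persists when nothing is discarded along the trajectory.

**Theorem 5.1** (Divergence with exact Hessians). *Let $L/\mu>\varphi^5$. There are a pair $(f,\mathbf C)\in\mathcal F_{\mu,L}$ on $\mathbb R^2$ and a starting point for which the error $f(x_k)-f_\star$ of LCD3 grows geometrically. Moreover, $f$ is quadratic in a neighborhood of each iterate, and*

$$\mathbf C(x_k)=\nabla^2f(x_k)\qquad\text{for all }k\ge0.$$

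Inequality (1) forces $\mathbf C(x)\preceq\nabla^2f(x)$ wherever $f$ is twice differentiable. So in Theorem 5.1 the method receives the largest admissible matrix at every step. The proof is in Appendix B.2.

## 6 Regularized Problems

Let a differentiable regularizer $r$ satisfy (1) with mapping $\mathbf C$. For any differentiable convex loss $\ell$ and any $\lambda>0$, the pair

$$(\ell+\lambda r,\ \lambda\mathbf C)\tag{7}$$

also satisfies (1). If $r$ satisfies Assumption 2.1 and $\ell$ has a Lipschitz gradient, then the pair (7) satisfies Assumption 2.1 as well. We now hold $(r,\mathbf C)$ fixed and vary only the loss and the weight.

Call $\mathbf C$ *conformally constant* on a set if $\mathbf C(x)=\nu(x)\mathbf C_0$ there, for a positive function $\nu$ and a matrix $\mathbf C_0\succ0$. An *attracting 2-cycle* is a pair of distinct points $a,b$, exchanged by the iteration, such that $x_{2k}\to a$ and $x_{2k+1}\to b$ for all $x_0$ near $a$. Neither point can be optimal, because optimal points are fixed.

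**Theorem 6.1** (Safe curvature mappings). *Let $d\ge2$, and let $r$ satisfy (1) with mapping $\mathbf C$.*

1. *If $\mathbf C$ is conformally constant on $\mathbb R^d$, then LCD3 converges to the minimizer of (7) for every differentiable convex $\ell$, every $\lambda>0$ and every starting point.*
2. *Let $\Omega$ be a connected open set on which $r$ is $C^2$, and on which $\mathbf C$ is $C^1$, positive definite and not conformally constant. Then there is a convex $C^\infty$ loss $\ell$, with bounded gradient and Hessian, such that LCD3 on (7) has an attracting 2-cycle in $\Omega$ for all sufficiently small $\lambda>0$.*

When the regularity conditions hold on $\Omega=\mathbb R^d$, the two parts form a dichotomy. Part 1 is the usual Fejér argument, and the new content is part 2. The proof is in Appendix C.2.

**Example 6.1** ($L_p$ regularizers). For $p>2$, Richtárik et al. (2024, Section 6) prove (1) for the pairs

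$$r=\|x\|_p^p,\quad \mathbf C=p\operatorname{Diag}(|x_i|^{p-2}),\qquad\text{and}\qquad r=\|x\|_p^2,\quad \mathbf C=2\|x\|_p^{2-p}\operatorname{Diag}(|x_i|^{p-2}).$$

For $d\ge2$, neither mapping is conformally constant on the positive orthant. Both therefore admit attracting cycles, however close $p$ is to 2.

**Ridge regression.** The same authors report divergence in a ridge regression experiment with a constant curvature matrix. By part 1, this cannot happen in exact arithmetic if that matrix is positive definite and $f_\star$ is exact.

The loss in Theorem 6.1 is built for the purpose. For $p=3$, the logistic loss is enough.

**Theorem 6.2** (Logistic regression). *There are finitely many samples $(\xi_i,y_i)\in\mathbb R^2\times\{-1,1\}$ with the following property. For all sufficiently small $\lambda>0$, LCD3 has an attracting 2-cycle on*

$$f(x)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_i\langle\xi_i,x\rangle}\big)+\lambda\|x\|_3^3,\qquad \mathbf C(x)=3\lambda\operatorname{Diag}(|x_1|,|x_2|).$$

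As in the original experiment, this objective satisfies (1) but not the global upper bound (2). The proof is in Appendix C.3.

## 7 Conclusion

LCD2 and LCD3 project onto the same set, yet only LCD2 is always safe under Assumption 2.1. In dimension at least two, the guarantee for LCD3 on $\mathcal F_{\mu,L}$ ends exactly at $L/\mu=\varphi^5$. For regularizers as in Theorem 6.1, any change in the shape of the metric allows attracting cycles.

Two quantities remain undetermined. We do not know the exact rate on $\mathcal F_{\mu,L}$ for $L/\mu<10$, although convergence there is linear. Under Assumption 2.1 with $\mathbf C\succeq\mu\mathbf I$, the critical value of $L_{\mathbf C}/\mu$ is $\varphi^5-1$ for quadratics. For general functions we have only placed it in $[(\varphi^5-1)/3,\ \varphi^5-1]$.

# Appendix

## A Convergence Rates

### A.1 One-step bounds

Let $(f,\mathbf C)\in\mathcal F_{\mu,L}$ with $\kappa>1$. By the invariances in Section 3, we may take $L=1$, $\mu=1/\kappa$, $x_\star=0$ and $f_\star=0$. Define

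$$\psi(y)=\tfrac12\|y\|^2-f(y).$$

Smoothness and (1) at $x_\star$ give $\frac1{2\kappa}\|y\|^2\le f(y)\le\frac12\|y\|^2$. Equivalently,

$$0\le\psi\le(\kappa-1)f.\tag{8}$$

For $t\in[0,1]$ and $s=1-t$, define

$$h(t)=\frac{s^2t}{1+s}.$$

**Lemma A.1.** *For $t\in[0,1]$, we have $h(t)\le\varphi^{-5}$ and $39\,h(t)\le1+9t$.*

*Proof.* The function $s^2(1-s)/(1+s)$ vanishes at $s=0$ and $s=1$. Its logarithmic derivative is $2/s-2/(1-s^2)$, whose only zero in $(0,1)$ is $s=\varphi^{-1}$. There $t=\varphi^{-2}$ and $1+s=\varphi$, so the maximum is $\varphi^{-5}$.

For the second bound, expand to get

$$(2-t)(1+9t)-39t(1-t)^2=2(1-t)(1-5t)^2+t^2(11t-1).$$

If $t\ge1/11$, both terms on the right are nonnegative. If $t<1/11$, the first exceeds $1/2$ and the second exceeds $-1/121$. ∎

**Lemma A.2.** *A step of LCD3 from a nonoptimal point $x$ satisfies*

$$f(x_+)+t\,\psi(x_+)\le\kappa\,h(t)\,f(x)+st\,\psi(x).\tag{9}$$

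*Proof.* Let $z=\mathbf C(x)^{-1}g$, and let $c=x-z$ be the minimizer of the model. Completing the square gives

$$m_x(y)=\tfrac12\|y-c\|^2_{\mathbf C(x)}-\tfrac12s^2G.$$

Since $m_x(y)\le\frac12\|y\|^2$ and $\mathbf C(x)\succeq\kappa^{-1}\mathbf I$, we have $\kappa^{-1}\|y-c\|^2-\|y\|^2\le s^2G$ for every $y$. The choice $y=-c/(\kappa-1)$ yields $\|c\|^2\le(\kappa-1)s^2G$. By (4),

$$\tfrac{t^2}2\|c\|^2\le(\kappa-1)h(t)\Delta.\tag{10}$$

Next, $x_+=x-tz=sx+tc$. Smoothness and an expansion of the square give

$$f(x_+)\le\Delta-tG+\tfrac{t^2}2\|z\|^2,\qquad \|x_+\|^2=s\|x\|^2+t\|c\|^2-st\|z\|^2.$$

Multiply the first relation by $s$ and the second by $t/2$, and add them. The terms in $\|z\|^2$ cancel, leaving

$$f(x_+)+t\psi(x_+)=sf(x_+)+\tfrac t2\|x_+\|^2\le s\Delta-stG+\tfrac{st}2\|x\|^2+\tfrac{t^2}2\|c\|^2.$$

Substitute $\frac12\|x\|^2=\Delta+\psi(x)$ and $tG=2\Delta/(1+s)$. Since $(1+t)(1+s)=2+st$, the first three terms on the right sum to

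$$\Big(s(1+t)-\frac{2s}{1+s}\Big)\Delta+st\,\psi(x)=h(t)\Delta+st\,\psi(x).$$

Adding (10) and recalling that $\Delta=f(x)$ proves (9). ∎

### A.2 Proof of Theorem 4.1

Let $\kappa\ge10$, and set

$$\rho=\frac{\kappa}{\varphi^5},\qquad \beta=\frac{\varphi^5}4<2.773,\qquad \tau=\frac1{4\rho}=\frac\beta\kappa<1,\qquad V=f+\tau\psi.$$

We claim that $V(x_+)\le\rho V(x)$, that is,

$$V(x_+)\le\rho f(x)+\tfrac14\psi(x).\tag{11}$$

This is trivial for optimal $x$. Otherwise we distinguish two cases.

**Case $t\ge\tau$.** Here $V(x_+)\le f(x_+)+t\psi(x_+)$. So (11) follows from (9), Lemma A.1 and $st\le1/4$.

**Case $t<\tau$.** The ratio $(1+\tau v)/(1+tv)$ increases with $v\ge0$. By (8),

$$V(x_+)\le\Lambda\big(f(x_+)+t\psi(x_+)\big),\qquad \Lambda=\frac{1+\tau(\kappa-1)}{1+t(\kappa-1)}=\frac{1+\beta-\beta/\kappa}{s+\kappa t}.$$

In view of (9), it suffices to prove $\Lambda st\le1/4$ and $\Lambda h(t)\le\varphi^{-5}$.

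The numerator of $\Lambda$ is less than 4. By Cauchy–Schwarz and $s+t=1$,

$$\frac{s+\kappa t}{st}=\frac1t+\frac\kappa s\ge(1+\sqrt\kappa)^2>16.$$

Hence $\Lambda st\le1/4$.

The numerator of $\Lambda$ is concave in $\kappa$. Its tangent at $\kappa=10$ shows that it is at most $3.5+0.03(\kappa-10)$. The denominator equals $(1+9t)+t(\kappa-10)$. Therefore

$$\Lambda\le\max\Big\{\frac{3.5}{1+9t},\ \frac{0.03}{t}\Big\}.$$

Lemma A.1 and $h(t)\le t$ now give

$$\Lambda h(t)\le\max\{3.5/39,\ 0.03\}<0.09<\varphi^{-5}.$$

This proves (11).

Since $f\le V\le\frac12\|\cdot\|^2$, iterating (11) gives (5). Example 5.1, multiplied by $L$, gives equality. For $d>2$, apply its curvature mapping to the first two coordinates, append an identity block, and start in that coordinate plane.

Finally, if $\kappa<\varphi^5$, apply (5) with $\mu$ replaced by $\min\{\mu,L/10\}$. This gives linear convergence. If $\kappa\ge\varphi^5$, then by (6) the iterates of Example 5.1 never move closer to $x_\star$. ∎

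### A.3 Proof of Corollary 4.1

Assumption 2.1 gives $m_x(y)\le m_{x'}(y)+\frac{L_{\mathbf C}}2\|y-x'\|^2$ for all $x,x',y$. Comparing leading terms as $y\to\infty$ along each ray, we obtain

$$\mathbf C(x)\preceq\mathbf C(x')+L_{\mathbf C}\mathbf I\qquad\text{for all }x,x'.$$

With $\mathbf H=\mathbf C(0)+2L_{\mathbf C}\mathbf I$, it follows that

$$\mathbf C(x)+L_{\mathbf C}\mathbf I\preceq\mathbf H\preceq\mathbf C(x)+3L_{\mathbf C}\mathbf I\preceq(1+3L_{\mathbf C}/\mu)\,\mathbf C(x).\tag{12}$$

In the variables $\mathbf H^{1/2}x$, the pair therefore lies in $\mathcal F_{1/\kappa,1}$ with $\kappa=\max\{10,\,1+3L_{\mathbf C}/\mu\}$. Theorem 4.1 gives part 1.

For quadratic $f$, take $\mathbf H=\nabla^2f$ instead. Then $\mathbf C(x)\preceq\mathbf H\preceq(1+L_{\mathbf C}/\mu)\mathbf C(x)$. In the variables $\mathbf H^{1/2}(x-x_\star)$ we have $\psi\equiv0$, and we may take $\kappa=1+L_{\mathbf C}/\mu$. Lemmas A.1 and A.2 give part 2.

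Part 3 is Example 5.1 with this $\kappa$, multiplied by $\mu+L_{\mathbf C}$. ∎

**Remark.** The first inequality in (12) does not use $\mu$. So (1) and (2) together force $f$ to be $(\|\mathbf C(0)\|+2L_{\mathbf C})$-smooth. This corrects a remark in Section 4 of Richtárik et al. (2024), and does not affect their convergence theorems.

## B Examples of Divergence

### B.1 Verification of Example 5.1

Membership in $\mathcal F_{1/\kappa,1}$ follows from $\kappa^{-1}\mathbf I\preceq\mathbf C\preceq\mathbf I$. By homogeneity, take $\|x\|=1$. Then $2\Delta=1$ and $z=\mathbf C(x)^{-1}x=u\cos\theta+\kappa w\sin\theta$. Hence

$$G=1+(\kappa-1)\sin^2\theta=\varphi,\qquad \|z\|^2=1+(\kappa^2-1)\sin^2\theta=\varphi+\kappa/\varphi.$$

It follows that $s=\sqrt{1-1/\varphi}=\varphi^{-1}$ and $t=\varphi^{-2}$. For a step damped by $\gamma$,

$$\|x-\gamma tz\|^2=1-2\gamma\varphi^{-1}+\gamma^2\big(\varphi^{-3}+\kappa\varphi^{-5}\big).$$

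Since $1-2\varphi^{-1}+\varphi^{-3}=0$, the case $\gamma=1$ is (6). The right side exceeds 1 whenever $\gamma\kappa\ge2\varphi^4$. ∎

### B.2 Proof of Theorem 5.1

We join the models along a divergent spiral into one smooth function. Reducing smooth interpolation to a maximum of simple functions is standard (see Taylor et al., 2017). Here the pieces are quadratic.

**The trajectory.** Choose $\kappa'$ with $\varphi^5<\kappa'<L/\mu$. Rescale so that $\mu=1/\kappa'$, which makes $L>1$. Let $q=\frac12\|\cdot\|^2$. In Example 5.1 with parameter $\kappa'$, replace the curvature by

$$(1-\varepsilon)uu^\top+\mu ww^\top,\qquad 0<\varepsilon<1-\mu.$$

The resulting LCD3 map commutes with rotations and dilations, so it multiplies $\|x\|^2$ by a constant. This constant tends to $\kappa'/\varphi^5>1$ as $\varepsilon\to0$. Fix $\varepsilon$ for which it exceeds 1.

Let $x_0\ne0,x_1,x_2,\ldots$ be a trajectory, with curvature matrices $\mathbf C_0,\mathbf C_1,\ldots$. Also put $x_{-1}=0$ and $\mathbf C_{-1}=\mu\mathbf I$. For $j\ge-1$, the model of $q$ at $x_j$ is

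$$m_j(y)=q(y)-\tfrac12\|y-x_j\|^2_{\mathbf I-\mathbf C_j}\le q(y)-\tfrac\varepsilon2\|y-x_j\|^2.\tag{13}$$

**The function.** For a quadratic $m$ with Hessian $0\prec\mathbf A\prec L\mathbf I$, define

$$\tilde m(p)=\max_y\big\{m(y)-\tfrac L2\|y-p\|^2\big\}.$$

Direct computation shows that $\tilde m$ is quadratic with Hessian $(\mathbf A^{-1}-L^{-1}\mathbf I)^{-1}$. It also shows that $m(y)=\min_p\{\tilde m(p)+\frac L2\|y-p\|^2\}$, with the minimum attained at $p=y-\nabla m(y)/L$. Set

$$F=\sup_{j\ge-1}\tilde m_j,\qquad f(y)=\min_p\big\{F(p)+\tfrac L2\|y-p\|^2\big\}.$$

We have $F\le\tilde q$, and $F$ is $(\mu^{-1}-L^{-1})^{-1}$-strongly convex. Its Moreau envelope $f$ is $L$-smooth. It is also $\mu$-strongly convex, because its conjugate $F^*+\frac1{2L}\|\cdot\|^2$ is $\mu^{-1}$-smooth. Finally, $m_j\le f\le q$ for all $j$. Taking $j=-1$ shows that $x_\star=0$ and $f_\star=0$.

**Agreement near the iterates.** Write $p=(1-1/L)v$. Then

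$$q(y)-\tfrac L2\|y-p\|^2=\tilde q(p)-\tfrac{L-1}2\|y-v\|^2.$$

Together with (13), this gives a constant $\eta>0$, independent of $j$ and $v$, such that

$$\tilde m_j(p)\le\tilde q(p)-\eta\|v-x_j\|^2.$$

It also gives $\tilde m_k(p_k)=\tilde q(p_k)$ at $p_k=(1-1/L)x_k$. The norms $\|x_j\|$ grow geometrically, so $\inf_{j\ne k}\|x_j-x_k\|>0$. Hence $F=\tilde m_k$ in a neighborhood of $p_k$.

For $y$ near $x_k$, the point $y-\nabla m_k(y)/L$ lies in that neighborhood. It is then a local minimizer in the convex problem defining $f(y)$, and so a global one. Thus $f=m_k$ near $x_k$.

Define $\mathbf C(x_k)=\mathbf C_k$, and $\mathbf C=\mu\mathbf I$ at all other points. Then $(f,\mathbf C)\in\mathcal F_{\mu,L}$ and $\mathbf C(x_k)=\nabla^2f(x_k)$. At each $x_k$, LCD3 sees the same value, gradient, curvature and optimal value as it did for $q$. It therefore follows the same trajectory, along which $f(x_k)=\frac12\|x_k\|^2$ grows geometrically. ∎

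## C Regularized Problems

### C.1 Two lemmas

For small regularization weights, LCD3 is close to a preconditioned Polyak step. The first lemma transfers cycles from that limit.

**Lemma C.1.** *Let $a\ne b$. On a compact neighborhood $U$ of $\{a,b\}$, let $\ell$ be $C^2$ with nonvanishing gradient, and let $\mathbf C$ be $C^1$ and positive definite. Define*

$$P(x)=x-\frac{\ell(x)}{\|\nabla\ell(x)\|^2_{\mathbf C(x)^{-1}}}\,\mathbf C(x)^{-1}\nabla\ell(x).$$

*Suppose that $P$ exchanges $a$ and $b$, and that $DP(b)DP(a)$ has spectral radius less than 1. Let $(f,\lambda\mathbf C)$ satisfy (1), with $\lambda>0$. If $\lambda$, $|f_\star|$ and $\|f-\ell\|_{C^2(U)}$ are sufficiently small, then LCD3 on $(f,\lambda\mathbf C)$ has an attracting 2-cycle in $U$.*

*Proof.* By (3) and (4), the LCD3 map is

$$T(x)=x-\frac{2\gamma(x)}{1+\sqrt{1-2\lambda\gamma(x)}}\,\mathbf C(x)^{-1}\nabla f(x),\qquad \gamma(x)=\frac{f(x)-f_\star}{\|\nabla f(x)\|^2_{\mathbf C(x)^{-1}}}.$$

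So $T\to P$ in $C^1(U)$ as the three quantities tend to zero.

Choose a norm in which $DP(b)DP(a)$ has operator norm less than 1. On a small closed ball $B$ around $a$, the map $P\circ P$ is a contraction into the interior of $B$. We may also assume that $B$ and $P(B)$ are disjoint and lie in the interior of $U$. All these properties persist for $T$ sufficiently close to $P$. Banach's fixed-point theorem, applied to $T\circ T$ on $B$, gives the cycle. ∎

**Lemma C.2.** *Let $\mathbf C$ be $C^1$ and positive definite on a connected open set $\Omega$. Suppose that $(\partial_v\mathbf C(x))v$ is a multiple of $\mathbf C(x)v$ for all $x\in\Omega$ and $v\in\mathbb R^d$. Then $\mathbf C$ is conformally constant on $\Omega$.*

*Proof.* Fix $x$. The hypothesis is invariant under linear changes of variables, so assume $\mathbf C(x)=\mathbf I$. The symmetric matrix $\mathbf S(v)=\partial_v\mathbf C(x)$ is linear in $v$, and each $v\ne0$ is an eigenvector of $\mathbf S(v)$. For orthonormal $e,e'$ and all real $\varepsilon$, we therefore have

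$$\big\langle\mathbf S(e+\varepsilon e')(e+\varepsilon e'),\ e'-\varepsilon e\big\rangle=0.$$

The coefficient of $\varepsilon$ gives

$$\langle\mathbf S(e')e,e'\rangle+\langle\mathbf S(e)e',e'\rangle-\langle\mathbf S(e)e,e\rangle=0.$$

The first term equals $\langle e,\mathbf S(e')e'\rangle=0$. So on every unit vector orthogonal to $e$, the quadratic form of $\mathbf S(e)$ equals the eigenvalue belonging to $e$. Thus $\mathbf S(e)$ is a multiple of $\mathbf I$.

In the original variables, every directional derivative of $\mathbf C$ is a multiple of $\mathbf C$. Hence $\mathbf C/\operatorname{tr}\mathbf C$ has zero derivative, and is constant on $\Omega$. ∎

### C.2 Proof of Theorem 6.1

In both parts, $r$ has a strongly convex quadratic minorant. So $r$ is bounded below, and $f=\ell+\lambda r$ attains its minimum.

**Part 1.** A scalar factor does not change a projection. Each step is therefore a projection, in the fixed norm $\|\cdot\|_{\mathbf C_0}$, onto a closed convex set containing $x_\star$. Thus

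$$\|x_{k+1}-x_\star\|_{\mathbf C_0}^2\le\|x_k-x_\star\|_{\mathbf C_0}^2-\|x_{k+1}-x_k\|_{\mathbf C_0}^2.$$

The iterates are bounded, hence so are their gradients, and the steps tend to zero. From $m_{x_k}(x_{k+1})\le f_\star$ we get

$$f(x_k)-f_\star\le\langle\nabla f(x_k),x_k-x_{k+1}\rangle\to0.$$

Inequality (1) at $x_\star$ then gives $x_k\to x_\star$.

**Part 2.** We choose two points, build a loss around them, and check that the resulting cycle attracts.

*The points.* By Lemma C.2, there are $a\in\Omega$ and $v$ such that $\mathbf C(a)v$ and $(\partial_v\mathbf C(a))v$ are linearly independent. Let $\delta=\varepsilon v$ and $b=a-\delta$. Since

$$\mathbf C(b)v=\mathbf C(a)v-\varepsilon(\partial_v\mathbf C(a))v+o(\varepsilon),$$

the vectors $\mathbf C(a)\delta$ and $\mathbf C(b)\delta$ are linearly independent for all small $\varepsilon>0$.

*The loss.* For $y\in\{a,b\}$, put

$$\mathbf Q_y=\mathbf C(y)-\frac{\mathbf C(y)\delta\delta^\top\mathbf C(y)}{\|\delta\|^2_{\mathbf C(y)}}.$$

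Then $\mathbf Q_y\succeq0$ and $\mathbf Q_y\delta=0$. For $\eta>0$, define

$$\ell_a(x)=\langle\mathbf C(a)\delta,\,x-b\rangle+\eta\sqrt{\eta^2+\|x-a\|^2_{\mathbf Q_a}}-\eta^2,$$

$$\ell_b(x)=\langle\mathbf C(b)\delta,\,a-x\rangle+\eta\sqrt{\eta^2+\|x-b\|^2_{\mathbf Q_b}}-\eta^2.$$

These functions are convex and $C^\infty$, with bounded gradients and Hessians. As $\eta\to0$, they converge pointwise to their affine parts. By linear independence, there is a point $x^\circ$ where both affine parts equal $-1$.

Let $\Gamma$ be the convolution of $(\sigma_1,\sigma_2)\mapsto\max\{\sigma_1,\sigma_2,0\}$ with an even $C^\infty$ probability density supported in $[-\eta,\eta]^2$. It is convex, nonnegative and nondecreasing in each argument, with bounded first and second derivatives. It equals the maximum wherever one of the three entries exceeds both others by more than $2\eta$.

Set $\ell=\Gamma(\ell_a,\ell_b)$. This loss is convex and $C^\infty$, with bounded gradient and Hessian. We have $\ell_a(a)=\|\delta\|^2_{\mathbf C(a)}>0$, while $\ell_b(a)\to0$ as $\eta\to0$. The symmetric statements hold at $b$. So, for fixed $\varepsilon$ and small $\eta$,

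$$\ell=\ell_a\ \text{near }a,\qquad \ell=\ell_b\ \text{near }b,\qquad \min\ell=\ell(x^\circ)=0.$$

*The cycle.* Write the map of Lemma C.1 as $P(x)=x-\gamma(x)z(x)$, where $z=\mathbf C^{-1}\nabla\ell$ and $\gamma=\ell/\langle\nabla\ell,z\rangle$. Abbreviate $\mathbf A=\mathbf C(a)$, $\mathbf S(e)=\partial_e\mathbf C(a)$ and $N=\|\delta\|^2_{\mathbf A}$. Then

$$\ell(a)=N,\qquad \nabla\ell(a)=\mathbf A\delta,\qquad \nabla^2\ell(a)=\mathbf Q_a.$$

Hence $z(a)=\delta$, $\gamma(a)=1$ and $P(a)=b$. Differentiating at $a$ and using $\mathbf Q_a\delta=0$, we find

$$\partial_ez=e-\frac{\langle\mathbf A\delta,e\rangle}{N}\,\delta-\mathbf A^{-1}\mathbf S(e)\delta,\qquad \partial_e\gamma=\frac{\langle\mathbf A\delta,e\rangle+\langle\mathbf S(e)\delta,\delta\rangle}{N}.$$

Therefore

$$DP(a)e=e-\partial_ez-(\partial_e\gamma)\,\delta=\mathbf A^{-1}\mathbf S(e)\delta-\frac{\langle\mathbf S(e)\delta,\delta\rangle}{N}\,\delta.$$

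So $\|DP(a)\|=\mathcal O(\varepsilon)$, independently of $\eta$. The same computation gives $P(b)=a$ and $\|DP(b)\|=\mathcal O(\varepsilon)$, because $\mathbf C^{-1}$ and the derivative of $\mathbf C$ are bounded near $a$. Fix $\varepsilon$ so that both norms are less than 1, and then fix $\eta$.

As $\lambda\to0$, the function $f=\ell+\lambda r$ tends to $\ell$ in $C^2$ near $a$ and $b$. Moreover, $\lambda\inf r\le f_\star\le\lambda r(x^\circ)$, so $f_\star\to0$. Lemma C.1 completes the proof. ∎

### C.3 Proof of Theorem 6.2

**A limiting loss.** Let $\sigma(v)=\log(1+e^v)$ and

$$\chi(v)=2\sigma(v)+\sigma(-v)-\log(27/4).$$

Then $\chi''>0$ and $\min\chi=\chi(-\log2)=0$. The function $v\chi'(v)-\chi(v)$ is negative at $0$ and tends to $\log(27/4)>0$ as $v\to\infty$. Let $v_0>0$ be a zero of it.

For $\omega>0$, put

$$H=\omega\chi,\qquad \eta=H'(v_0)>0,\qquad u_0=H(v_0)=\eta v_0.$$

Fix $\omega$ so small that $\eta<1$ and

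$$0<\eta v_0H''(v_0)<1-\eta^2.\tag{14}$$

In the coordinates $u=x_1-x_2$ and $v=x_1+x_2$, define

$$\ell=|u|+H(v).$$

Its minimum is zero. The points $a=(u_0,v_0)$ and $b=(-u_0,v_0)$ lie in the positive quadrant $\{v>|u|\}$, and $\ell$ is $C^\infty$ near them.

**The cycle.** On the positive quadrant, the metric $3\operatorname{Diag}(x_1,x_2)$ has matrix $\frac34\begin{pmatrix}v&u\\u&v\end{pmatrix}$ in the new coordinates. Near $a$ we have $\nabla\ell=(1,H')$. So the map $P$ of Lemma C.1 moves along the direction $(v-uH',\,E)$, where $E=vH'-u$. It stops where the linearization of $\ell$ vanishes. Writing $P(u,v)=(u_+,v_+)$, we get

$$v_+=v-\frac{(u+H)\,E}{v-uH'+H'E},\qquad u_+=-H-H'\cdot(v_+-v),$$

with $H$ and $H'$ evaluated at $v$. At $a$ we have $E=0$, so $P(a)=b$. Differentiating there gives

$$dv_+=dv-\frac{2\eta}{1-\eta^2}\Big(\big(\eta+v_0H''(v_0)\big)\,dv-du\Big),\qquad du_+=-\eta\,dv_+.$$

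The reflection $R(u,v)=(-u,v)$ preserves both $\ell$ and the metric, so it commutes with $P$. Hence $P(b)=a$ and $P\circ P=(R\circ P)\circ(R\circ P)$ near $a$.

The derivative of $R\circ P$ at its fixed point $a$ has its range in the line $du=\eta\,dv$. On that line it acts as multiplication by

$$1-\frac{2\eta v_0H''(v_0)}{1-\eta^2},$$

which lies in $(-1,1)$ by (14). The other eigenvalue is zero. So $\ell$ satisfies the hypotheses of Lemma C.1.

**The dataset.** Let $M$ be a positive integer and let $\alpha=M/\omega$. In the original coordinates, take $n=3M+2$ samples:

- two with feature vector $\alpha(1,-1)$, one of each label;
- $2M$ with feature vector $(1,1)$ and label $-1$;
- $M$ with feature vector $(1,1)$ and label $+1$.

Multiply $(f,\mathbf C)$ by $n/\alpha$, and subtract $\omega\log(27/4)$ from the objective. This leaves LCD3 unchanged. Since $\sigma(y)+\sigma(-y)=|y|+2\log(1+e^{-|y|})$, the objective becomes

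$$\ell+\frac2\alpha\log\big(1+e^{-\alpha|u|}\big)+\lambda'\|x\|_3^3,\qquad \lambda'=\frac{n\lambda}{\alpha}\le5\omega\lambda,$$

with curvature $3\lambda'\operatorname{Diag}(|x_1|,|x_2|)$.

As $M\to\infty$, the middle term tends to zero uniformly on $\mathbb R^2$, and in $C^2$ near $a$ and $b$. As $M\to\infty$ and $\lambda\to0$, the optimal value therefore tends to $\min\ell=0$. Fix $M$ large enough. Lemma C.1 then gives an attracting 2-cycle for every sufficiently small $\lambda>0$. ∎
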